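# Limits of Labeled Discrepancy in Multi-Class Batch Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the discrepancy guarantees of Awasthi, Cortes, and Mohri (2023) for batch distribution drift can be improved. We consider multi-class classification with the zero-one loss, known bounds on the two-sided labeled discrepancies, and no unlabeled data. For a hypothesis set of graph dimension $V$, their bound with optimized weights gives an excess error that we denote by $B(V)$. With many labels, such a set may be learnable from only $d\ll V$ i.i.d. examples. We prove that, with $n$ labeled target points and $10\le d\le V$, the minimax excess error for the hardest such set is, up to logarithmic factors,
$$B(d)+\min\Big\{B(V),\sqrt{B(V)\,d/n}\Big\}.$$
For algorithms that return a member of the hypothesis set, it is of order $B(V)$. In particular, the past and target samples can each give the rate $n^{-1/2}$ alone and $n^{-3/4}$ together. We also prove a converse for every hypothesis set: without target data, no complexity term that is monotone under inclusion can improve on the worst-case Rademacher complexity by more than a factor depending on the coefficient of the discrepancy.

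## 1 Introduction

In batch distribution drift, a learner has a large labeled sample from past time segments and a smaller one from the segment on which it must predict. What it gains from the past depends on how closeness between segments is measured.

Early work used the $\ell_1$-distance and obtained tight rates for binary classification (Bartlett, 1992; Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) replaced it with the *labeled discrepancy*, which compares only the expected losses of hypotheses in a given set $H$. Awasthi, Cortes, and Mohri (2023) developed this approach for the batch scenario. Their Theorem 1, which we call the *reweighting bound*, controls the target loss by a weighted empirical loss, a discrepancy, and a weighted Rademacher complexity. It underlies their DRIFT algorithm. They show that the discrepancy term is tight for a suitably chosen hypothesis, which leaves open what other algorithms can achieve.

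In multi-class classification there appears to be much room for improvement. A hypothesis set can be easy to learn although its Rademacher complexity is large (Daniely et al., 2015), and learning it may require an *improper* algorithm, whose output lies outside $H$ (Daniely and Shalev-Shwartz, 2014). Under $\ell_1$-drift, such algorithms keep their guarantees up to logarithmic factors. The discrepancy, however, does not control the loss of a predictor outside $H$. We determine the worst-case cost of this difference, for the zero-one loss and known discrepancy bounds.

Our first result is a lower bound that applies to all segment sizes and discrepancy bounds. It contains a term that couples the past and target samples and persists when all discrepancies are zero. In the extreme case, it yields a learnable hypothesis set for which no finite amount of zero-discrepancy data improves on the target-only rate by more than a logarithmic factor. Our second result shows that, without target data, every hypothesis set contains a subset for which its Rademacher term is necessary. Our third result is an algorithm that matches the first lower bound up to logarithmic factors. It can be polynomially more accurate than all proper algorithms and all algorithms that use only one of the two samples. These results are statistical, and we make no claim of computational efficiency.

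Section 2 describes the scenario. Section 3 presents the lower bounds and Section 4 the algorithm. Appendix A discusses related work and the origin of the tools we use. The proofs are in Appendices B to D.

## 2 Learning Scenario

Let $X$ and $Y$ be countable sets and let $H$ be a set of functions from $X$ to $Y$. For any predictor $f\colon X\to Y$, let $C_f=\{(x,y):f(x)=y\}$ be the set of examples on which $f$ is correct. Its loss under a distribution $P$ is $\mathcal L(P,f)=1-P(C_f)$. The two-sided labeled discrepancy is
$$\mathrm{Dis}_H(P,Q)=\sup_{h\in H}|\mathcal L(P,h)-\mathcal L(Q,h)|.$$

The learner receives $m_t$ labeled points from $\mathcal D_t$ for each $t\in[T+1]$, all independent, and no other data. We write $n=m_{T+1}\ge0$ for the size of the target sample and $m=\sum_t m_t\ge1$. The learner knows numbers $\Delta_t\ge \mathrm{Dis}_H(\mathcal D_{T+1},\mathcal D_t)$, with $\Delta_{T+1}=0$. We call $(m_t,\Delta_t)_t$ the *profile*, and we call distributions that satisfy these inequalities *admissible*. The *excess error* of $f$ is
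$$\mathcal E(f)=\mathcal L(\mathcal D_{T+1},f)-\inf_{h\in H}\mathcal L(\mathcal D_{T+1},h).$$
Algorithms may be randomized. An algorithm is *proper* if its output always belongs to $H$. DRIFT is proper, as is any minimization of a reweighted loss over $H$.

We say that $H$ has *parameters* $(d,V)$, for integers $1\le d\le V$, if the following two conditions hold.

- Some deterministic algorithm $A$, possibly improper, has expected error at most $1/4$ from $d$ i.i.d. examples, under every distribution on which some $h\in H$ has zero loss.
- The VC-dimension of $\{C_h:h\in H\}$, known as the *graph dimension* of $H$, is at most $V$.

Thus $d$ measures learnability and $V$ measures uniform convergence. The smallest possible values satisfy $V=O(d\log|Y|)$ (Ben-David et al., 1995), so they differ substantially only when there are many labels.

For a distribution $\mathsf q$ over the $m$ sample points, let $\bar{\mathsf q}_t$ be the total weight of segment $t$. For $s\ge1$, define
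$$B(s)=\min\Big\{1,\ \min_{\mathsf q}\Big[\sum_{t=1}^T\bar{\mathsf q}_t\Delta_t+\sqrt s\,\|\mathsf q\|_2\Big]\Big\}.$$
If all the $\Delta_t$ are zero, then $B(s)=\min\{1,\sqrt{s/m}\}$. The reweighting bound shows that weighted empirical risk minimization has expected excess error $O(B(V))$; see Appendix D.1. The rate we establish is
$$\Psi=B(d)+\min\Big\{B(V),\sqrt{B(V)\,d/n}\Big\},$$
with the convention $d/0=\infty$. Throughout, $c$ and $C$ denote positive universal constants, and logarithms are natural.

## 3 Lower Bounds for Batch Drifting Scenarios

We first give a single hypothesis set that is hard for all profiles.

**Theorem 1.** *For all integers $10\le d\le V$, there is a finite hypothesis set with parameters $(d,V)$ such that the following holds for every profile.*

*(a) Every algorithm has $\mathbb E[\mathcal E]\ge c\,\Psi$ for some admissible distributions.*

*(b) Every proper algorithm has $\mathbb E[\mathcal E]\ge c\,B(V)$ for some admissible distributions.*

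*Both statements remain true if the algorithm is told the exact discrepancy between every two segments.*

Letting $V$ grow gives the following consequence.

**Corollary 1.** *For every $d\ge10$, there is a countable hypothesis set, learnable from $d$ examples in the sense of Section 2, with the following property. For all sample sizes, every algorithm has $\mathbb E[\mathcal E]\ge c\min\{1,\sqrt{d/n}\}$ for some distributions whose pairwise discrepancies are all zero.*

The next result concerns all hypothesis sets, in the absence of target data.

**Theorem 2.** *For every $K\ge1$, there is $c_K>0$ with the following property. Let $H$ have graph dimension $V\in[1,\infty]$ and let $N\ge1$. There is a finite $H'\subseteq H$ such that, for every algorithm, there are distributions $P$ and $Q$ for which its output $f$ on $N$ points drawn from $P$ satisfies*
$$\mathbb E[\mathcal L(Q,f)]-\min_{h\in H'}\mathcal L(Q,h)\ \ge\ K\,\mathrm{Dis}_{H'}(Q,P)+c_K\min\{1,\sqrt{V/N}\}.$$

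The proofs are given in Appendix C.

**Analysis of the bounds.** By Theorem 1(b), the reweighting bound is optimal in the worst case among proper algorithms. By part (a), it is optimal among all algorithms as long as $n\le d/B(V)$. Beyond that threshold, the lower bound decreases as $\sqrt{B(V)d/n}$ until it reaches $B(d)$.

The construction explains this term. The target contains noisy binary decisions with bias $\epsilon$. Almost all hypotheses also make avoidable errors, with probability of order $p$, at rates that exactly cancel the bias. Their losses, and hence the past data about them, reveal nothing about the decisions. The exceptional hypotheses are better by only about $p$, so they remain hidden when $p$ is a small multiple of $B(V)$. The learner's best evidence is then the frequency of the avoidable errors in the target sample. Detecting a change of $\epsilon$ in a frequency $p$, for each of $d$ decisions, takes about $dp/\epsilon^2$ target points.

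Theorem 2 limits improvements class by class. Suppose that, for every $H$, some algorithm guarantees excess error $K\,\mathrm{Dis}_H(Q,P)+\Gamma(H,N)$, where $\Gamma$ is monotone under inclusion of hypothesis sets. Then
$$\Gamma(H,N)\ge\Gamma(H',N)\ge c_K\min\{1,\sqrt{V/N}\}.$$
Up to a constant depending on $K$, the right-hand side bounds the Rademacher complexity of the loss class of $H$ under every distribution. For i.i.d. learning, no such converse holds (Daniely et al., 2015).

## 4 A Matching Algorithm

Past data can evaluate only members of $H$. To evaluate an improper predictor $f$, we pair it with an *anchor* $a\in H$. With $Q=\mathcal D_{T+1}$,
$$\mathcal L(Q,f)=\mathcal L(Q,a)+Q(C_a\setminus C_f)-Q(C_f\setminus C_a).\tag{1}$$
The first term can be estimated from the past. The other two can be estimated accurately from the target sample when they are small. The difficulty is to find a short list containing a good pair, because the target sample may be too small for uniform convergence over $H$.

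### 4.1 ANCHOR Algorithm

Fix $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$. Set
$$\Lambda=\log^2(n+3)+\log\tfrac1\delta,\qquad \rho=C_0\sqrt\Lambda\,B(V),\qquad \eta=\frac{C_0\Lambda d}{n},\qquad\lambda=\sqrt{\eta/\rho}.$$
Let $W(s)$ be the set of sample points in segments with $\Delta_t\le2B(s)$. If $\lambda>1/18$, the algorithm returns an empirical risk minimizer over $H$ on $W(V)$.

Otherwise, it sorts the points by $\Delta_t$, target points first, and deals them cyclically into three parts $S^1,S^2,S^3$. Let $U_i$ be the target points of $S^i$ and let $\widehat Q_i$ be their empirical distribution.

Set $r=\lceil8\log(2n)\rceil$. For a sample $U$, let $\mathcal G(U)$ consist of all plurality votes, with a fixed rule for ties, of $r$ predictors obtained by running $A$ on sequences of $d$ points of $U$. The algorithm has three steps.

1. Let $H_0$ be the set of $h\in H$ whose empirical loss on $S^1\cap W(V)$ is within $3\rho/5$ of the minimum.
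2. For each $g\in\mathcal G(U_1)$, choose $a(g)\in H_0$ minimizing $\widehat Q_1(C_g\setminus C_a)$ over $a\in H_0$. Let $\mathcal A$ be the set of these anchors.
3. Let $\widetilde L(a)$ be the empirical loss of $a$ on $S^3\cap W(d)$. Return the first component of a pair $(f,a)\in\mathcal G(U_1\cup U_2)\times\mathcal A$ minimizing
$$\mathrm{score}(f,a)=\widetilde L(a)+(1+\lambda)\,\widehat Q_3(C_a\setminus C_f)-(1-\lambda)\,\widehat Q_3(C_f\setminus C_a).$$

### 4.2 Learning Guarantee

**Theorem 3.** *Let $H$ have parameters $(d,V)$. For every profile and all admissible distributions, with probability at least $1-\delta$, the output of ANCHOR satisfies $\mathcal E\le C\Lambda\Psi$.*

The proof is given in Appendix D. Taking $\delta=B(d)/2$ shows that Theorem 1(a) is tight up to a factor $O(\log^2(n+3)+\log(1/B(d)))$.

The anchor chosen in Step 2 may overfit $U_1$ and be far from $g$. The main point of the proof is that this is harmless. Some predictor in $\mathcal G(U_1\cup U_2)$ is correct on nearly all of $C_g\cup C_{a(g)}$. Hence either the anchor is close to $g$, or that predictor improves on $g$.

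### 4.3 Relationship with the $\ell_1$-Distance

The second term of $\Psi$ disappears when drift is measured in $\ell_1$-distance.

**Proposition 1.** *Let $H$ have parameters $(d,V)$ and suppose that $\ell_1(\mathcal D_{T+1},\mathcal D_t)\le\Delta_t$ for all $t$. Then some algorithm has $\mathbb E[\mathcal E]\le C\log(2m)\,B(d)$.*

As an illustration, take $d=10$, $V=n\ge10$, $m=n^2$, and all $\Delta_t=0$. For the hypothesis set of Theorem 1, our results give the following minimax rates, up to logarithmic factors.

| Setting | Rate |
|---|---|
| Target sample only | $n^{-1/2}$ |
| Past samples only, zero discrepancy | $n^{-1/2}$ |
| All samples, zero discrepancy, proper algorithms | $n^{-1/2}$ |
| All samples, zero discrepancy, all algorithms | $n^{-3/4}$ |
| All samples, zero $\ell_1$-distance, all algorithms | $n^{-1}$ |

## 5 Conclusion

For the zero-one loss and known discrepancy bounds, we determined the worst-case rate of batch drift up to logarithmic factors. The reweighting bound is optimal for proper algorithms. Improper algorithms can improve on it once the target sample is large enough, and $\Psi$ is the limit of that improvement. Our hard target distributions carry information in their inputs, so the rate may be different when unlabeled target data is plentiful.

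## A Related Work

### A.1 Drift and Adaptation

Mazzetto and Upfal (2023) adapt to unknown drift under a uniform convergence assumption, and Brock and Nagler (2026) give fast rates for weighted risk minimization. Both concern predictors chosen from $H$. Hanneke and Kpotufe (2019) obtain minimax transfer rates for binary classification, which take the form of the better of a source-only and a target-only rate. Mansour et al. (2021) use a small target sample to select among predictors trained on mixtures of sources. In our setting the useful segments are known, and the target sample is needed to construct and evaluate improper predictors.

### A.2 Multi-Class Learning and Techniques

Brukhim et al. (2022) characterize i.i.d. multi-class learnability. Labels that name a hypothesis, as in our construction, were used by Daniely et al. (2015) and Daniely and Shalev-Shwartz (2014). These are the closest earlier lower bounds. They apply to the worst empirical risk minimizer and to proper algorithms, respectively, whereas Theorems 1(a) and 2 apply to all algorithms.

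Lemma 4 is the boosting-based compression scheme of David et al. (2016). Building a finite candidate set from a realizable learner appears in Hopkins et al. (2022) and, for multi-class problems, in Cohen et al. (2025). Identity (1) is a control variate, as in prediction-powered inference (Angelopoulos et al., 2023), and the $\lambda$-terms of the score are a form of variance penalization (Maurer and Pontil, 2009). Lemmas 2 and 3 are standard testing arguments (see Tsybakov, 2009).

## B Preliminary Lemmas

**Lemma 1.** *Let $s\ge1$.*

*(a) At most $4s/B(s)^2$ points lie in segments with $\Delta_t\le B(s)/2$.*

*(b) If $B(s)<1$, then $|W(s)|\ge s/(4B(s)^2)$.*

*(c) $B(d)\le B(V)\le\sqrt{V/d}\,B(d)$.*

*Proof.* If there are $N\ge1$ points as in (a), uniform weights on them give $B(s)\le B(s)/2+\sqrt{s/N}$. For (b), an optimal $\mathsf q$ puts weight at least $1/2$ on $W(s)$, by Markov's inequality. By the Cauchy–Schwarz inequality, $B(s)\ge\sqrt s\,\|\mathsf q\|_2\ge\frac12\sqrt{s/|W(s)|}$. Part (c) follows from the definition. ∎

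We say that $H$ *contains a $k$-cube* if there are $k$ inputs, and two distinct labels for each, such that $H$ realizes all $2^k$ choices of these labels.

**Lemma 2.** *Let $H$ contain a $k$-cube, let $0<\epsilon\le1/4$, and let $N\epsilon^2\le k/32$. For $b\in\{0,1\}^k$, let $Q_b$ pick one of the $k$ inputs uniformly. At input $j$, it picks the label indexed by $b_j$ with probability $1/2+\epsilon$ and the other label otherwise. Suppose that $b$ is uniform and that an algorithm receives at most $N$ points from $Q_b$, together with independent data whose law does not depend on $b$. Then its expected excess error under $Q_b$ is at least $\epsilon/2$.*

*Proof.* Flipping $b_j$ changes the law of the data by a relative entropy of at most
$$\frac Nk\,2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16N\epsilon^2}{k}\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. The algorithm therefore misses the more likely label at input $j$ with probability at least $1/4$. Each miss costs at least $2\epsilon/k$. ∎

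**Lemma 3.** *Let $\mathbb P_1,\dots,\mathbb P_M$ have densities $\xi_1,\dots,\xi_M$ with respect to a law $R$, with $\mathbb E_R[\xi_i^2]\le\kappa M$. Let $i$ be uniform and let the data have law $\mathbb P_i$.*

*(a) A list of at most $w$ indices computed from the data contains $i$ with probability at most $\sqrt{w\kappa}$.*

*(b) If $\mathbb E_R[\xi_i\xi_{i'}]=1$ for all $i\ne i'$, then the total variation distance between $\frac1M\sum_i\mathbb P_i$ and $R$ is at most $\sqrt\kappa/2$.*

*Proof.* By the Cauchy–Schwarz inequality, the probability in (a) is
$$\frac1M\mathbb E_R\sum_{i\in\text{list}}\xi_i\le\frac1M\Big(w\sum_i\mathbb E_R[\xi_i^2]\Big)^{1/2}\le\sqrt{w\kappa}.$$
In (b), the $\xi_i$ are uncorrelated, so their average $\bar\xi$ has variance at most $\kappa$. The distance is $\frac12\mathbb E_R|\bar\xi-1|\le\sqrt\kappa/2$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 1

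**The hypothesis set.** Let $k=\lfloor d/10\rfloor$, $M=2^{\lfloor V/k\rfloor-1}$, and $\Theta=[M]\times\{0,1\}$. Then $k\ge d/20$ and $V/k\ge10$.

The inputs form $k$ blocks. Block $j$ consists of a *decision point* $(j,\circ)$ and a *probe* $(j,u)$ for each $u\in\{0,1\}^\Theta$. The label set is $\{0,1,*\}\cup\Theta$. For $\theta\in\Theta^k$, with $\theta_j=(i_j,b_j)$, define
$$h_\theta(j,\circ)=b_j,\qquad h_\theta(j,u)=\begin{cases}*&\text{if }u(\theta_j)=0,\\ \theta_j&\text{if }u(\theta_j)=1.\end{cases}$$
There are $(2M)^k\le2^V$ hypotheses, so the graph dimension is at most $V$.

To learn from examples labeled by $h_\theta$, memorize the labels of the decision points. On the probes of block $j$, predict $*$ unless a label has revealed $\theta_j$, in which case follow $h_\theta$. Errors occur only in the $2k$ regions $\{(j,\circ)\}$ and $\{(j,u):u(\theta_j)=1\}$, and only in those that contain no sample point. A region of mass $\pi$ contributes at most $\pi(1-\pi)^d\le1/(ed)$ to the expected error. The total is at most $2k/(ed)<1/4$, so the set has parameters $(d,V)$.

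**The term $B(d)$.** The decision points form a $k$-cube. Let $\epsilon=B(d)/100$. Use the distribution $Q_b$ of Lemma 2 for the target and for all segments with $\Delta_t\le B(d)/2$. In the other segments, use the same inputs with fair labels. Those segments have discrepancy at most $\epsilon$ and $\ell_1$-distance $2\epsilon$ from the target, so they are admissible in either sense.

By Lemma 1(a), the number $N$ of points drawn from $Q_b$ satisfies $N\epsilon^2\le4d/10^4\le k/32$. Lemma 2 gives the lower bound $B(d)/200$.

**The distributions for the second term.** Let $p=B(V)/100$, $0<\epsilon\le p/2$, and $\mu=1/4+p/2$. The distribution $Q_\theta$ picks a block $j$ uniformly and then does one of the following.

- With probability $1/2$, it returns $(j,\circ)$, with label $b_j$ with probability $1/2+\epsilon$ and label $1-b_j$ otherwise.
- With probability $p+\epsilon$, it returns a probe of *type* $b_j$, and with probability $p-\epsilon$, a probe of type $1-b_j$. A probe of type $\tau$ has label $*$. Its coordinates $u(i,\tau)$ with $i\neq i_j$ are independent fair bits, and all its other coordinates are zero.
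- With probability $1/2-2p$, it returns the probe $u=0$ with label $*$.

Conditionally on block $j$, a hypothesis with $j$th component $(i,b)$ incurs loss $1/4\mp\epsilon/2$ from the decision point, where the upper sign corresponds to $b=b_j$. If $i\ne i_j$, it incurs a further $(p\pm\epsilon)/2$ from the probes. Its conditional loss is therefore
$$\mu_j(i,b)=\begin{cases}\mu&\text{if }i\ne i_j,\\ 1/4-\epsilon/2&\text{if }(i,b)=(i_j,b_j),\\ 1/4+\epsilon/2&\text{if }(i,b)=(i_j,1-b_j).\end{cases}\tag{2}$$

Let $P_\theta$ pick $j$ uniformly and return a probe with label $*$ whose coordinates $u(i,b)$ are independent Bernoulli variables with means $\mu_j(i,b)$. Define $P_0$ in the same way, with all means equal to $\mu$. By (2),
$$\mathrm{Dis}_H(Q_\theta,P_\theta)=0,\qquad \mathrm{Dis}_H(Q_\theta,P_0)=(p+\epsilon)/2\le p.$$

Let the target be $Q_\theta$. Let a past segment have distribution $P_\theta$ if $\Delta_t\le B(V)/2$, and $P_0$ otherwise. These distributions are admissible. Let $N$ be the number of points in segments with $\Delta_t\le B(V)/2$, including the target. By Lemma 1(a),
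$$Np^2\le4V/10^4.\tag{3}$$
Since $h_\theta$ makes no error on the probes drawn from $Q_\theta$, every predictor satisfies
$$\mathcal E(f)\ge\frac\epsilon k\sum_{j=1}^k\mathbf 1\{f(j,\circ)\ne b_j\}.\tag{4}$$

**Proof of (a).** If $n>V/B(V)$, then Lemma 1(c) gives
$$\sqrt{B(V)d/n}\le B(V)\sqrt{d/V}\le B(d),$$
and the lower bound $B(d)/200$ suffices. Assume therefore that $n\le V/B(V)$, so that $pn\le V/100$. Choose
$$\epsilon=\min\Big\{\frac p2,\ \frac1{12}\sqrt{\frac{pk}{n}}\Big\}.$$

Draw $\theta$ uniformly and fix a block $j$. Reveal to the algorithm the components of $\theta$ in the other blocks, and which case and type produced each target point. Let $\mathbb P_{i,b}$ be the law of the data when $\theta_j=(i,b)$.

Define a reference law $R_b$ by removing the special role of $i$ in block $j$. Under $R_b$, all coordinates of the past probes in that block have mean $\mu$, and all $M$ coordinates $u(\cdot,\tau)$ of a target probe of type $\tau$ are fair bits. The probabilities of the labels and types remain those for $b_j=b$.

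The density $\xi_i=d\mathbb P_{i,b}/dR_b$ is a product over sample points. A target probe of type $\tau$ in block $j$ contributes $2\cdot\mathbf 1\{u(i,\tau)=0\}$. A point in block $j$ from a segment with distribution $P_\theta$ contributes two Bernoulli likelihood ratios, at the coordinates $(i,0)$ and $(i,1)$. All other points contribute $1$. Given the blocks and types, different $\xi_i$ depend on disjoint sets of independent coordinates and have mean one. Hence $\mathbb E_{R_b}[\xi_i\xi_{i'}]=1$ for $i\ne i'$.

Each Bernoulli ratio has second moment at most $1+p^2/(\mu(1-\mu))\le1+16p^2/3$. Since $p\le1/100$, we have $(1+16p^2/3)^2\le1+11p^2$. Using (3) and $pn\le V/100$,
$$\mathbb E_{R_b}[\xi_i^2]\le\Big(1+\frac{2p}k\Big)^n\Big(1+\frac{11p^2}k\Big)^N\le e^{V/(40k)}\le\frac M{64}.\tag{5}$$
The last step uses $M\ge2^{V/k-2}$ and $V/k\ge10$. By Lemma 3(b), $\frac1M\sum_i\mathbb P_{i,b}$ is within total variation distance $1/16$ of $R_b$.

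The laws $R_0$ and $R_1$ differ only in the probabilities of the two labels and the two types, for target points in block $j$. The $\chi^2$-divergence for one target point is
$$\frac1k\Big[\frac{\epsilon^2}{1/4+\epsilon/2}+\frac{\epsilon^2}{1/4-\epsilon/2}+\frac{4\epsilon^2}{p+\epsilon}+\frac{4\epsilon^2}{p-\epsilon}\Big]\le\frac{13\epsilon^2}{pk}.$$
The relative entropy between $R_0$ and $R_1$ is thus at most $13n\epsilon^2/(pk)\le1/8$, and their total variation distance is at most $1/4$.

By the triangle inequality, the laws of the data given $b_j=0$ and $b_j=1$ are within distance $3/8$. Hence $f(j,\circ)\neq b_j$ with probability at least $1/4$. By (4),
$$\mathbb E[\mathcal E]\ge\epsilon/4\ge c\min\Big\{B(V),\sqrt{B(V)d/n}\Big\}.$$
The larger of this bound and $B(d)/200$ is at least a constant multiple of $\Psi$.

**Proof of (b).** Take $\epsilon=p/2$, keep the same past segments, and use $P_\theta$ as the target. These distributions are admissible. By (2), a hypothesis has excess error at least $p/(2k)$ for each block in which its index differs from $i_j$.

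Draw $\theta$ uniformly and reveal everything in it except $i_j$. Let $R$ be the law of the data with all means in block $j$ replaced by $\mu$. The bound (5) now holds without its first factor, and so with no restriction on $n$. By Lemma 3(a), the algorithm finds $i_j$ with probability at most $1/8$. Hence $\mathbb E[\mathcal E]\ge7p/16$.

In each of the three constructions, the discrepancies between segments do not depend on the hidden parameter. Revealing them therefore gives no information. ∎

### C.2 Proof of Corollary 1

In the hypothesis set above, replace $[M]$ with $\mathbb N$ and allow all probes $u$ that are periodic in $i$. The inputs and hypotheses are countable, and the same algorithm learns from $d$ examples.

Given the sample sizes, set all $\Delta_t=0$ and $V=\max\{m,d\}$, so that $B(V)=1$. Use the distributions $Q_\theta$ and $P_\theta$ for this $V$, extending each probe with period $M$. Hypotheses whose indices agree modulo $M$ and whose bits agree have the same loss on every example used. The discrepancies therefore remain zero, and (4) still holds. Since $n\le V$, the proof of (a) gives the lower bound $c\min\{1,\sqrt{d/n}\}$. ∎

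### C.3 Proof of Theorem 2

We use only a shattered set of size $\min\{V,N\}$, so we may assume $V\le N$. If $H$ contains a $k$-cube with $k\le N$, then Lemma 2, with $P=Q$ and $H'$ the $2^k$ hypotheses of the cube, gives the lower bound $\frac12\sqrt{k/(32N)}$. Since $H$ contains a $1$-cube, we may assume that $V$ exceeds any given constant depending on $K$.

Let $\alpha=1/(40K)$ and let $\nu$ be the largest even integer less than $V$. Fix shattered examples $(x_j,y_j)$ for $0\le j\le\nu$. Their inputs are distinct, since some hypothesis is correct on all of them. For each $I\subseteq[\nu]$, choose $h_I\in H$ that is correct on example $j$ exactly when $j\in I\cup\{0\}$.

Let $\sigma_I\in\{\pm1\}^\nu$ equal $+1$ exactly on $I$, and call $I$ *balanced* if $|I|=\nu/2$. Define the set of common mistakes
$$E(I,I')=\{j\in[\nu]:h_I(x_j)=h_{I'}(x_j)\ne y_j\}.$$

**Step 1: either there is a large cube, or common mistakes are rare.** Fix a balanced $I_0$. Let $\mathcal F$ be the family of balanced $I$ with $|E(I,I_0)|\ge\alpha\nu$. For $J\subseteq[\nu]$, let
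$$\mathcal F_J=\{I\cap J:\ I\in\mathcal F,\ J\setminus I\subseteq E(I,I_0)\},\qquad\Pi=\max_J|\mathcal F_J|.$$

Draw $I$ uniformly from all subsets of $[\nu]$. Independently, draw $J$ by including each index with probability $\alpha$. Consider the event that $I\in\mathcal F$ and $J\setminus I\subseteq E(I,I_0)$. Given $I\in\mathcal F$, it requires $J$ to avoid at most $(1/2-\alpha)\nu$ indices. Given $J$, it requires $I\cap J\in\mathcal F_J$. Therefore
$$2^{-\nu}|\mathcal F|\,(1-\alpha)^{(1/2-\alpha)\nu}\le\mathbb E_J\big[\Pi\,2^{-|J|}\big]=\Pi\,(1-\alpha/2)^\nu.$$
Since $\log(1-\alpha/2)\le-\alpha/2$ and $-\log(1-\alpha)\le\alpha+\alpha^2$, this gives
$$2^{-\nu}|\mathcal F|\le\Pi\,e^{-\alpha^2\nu/2}.$$

Suppose that $\Pi>e^{\alpha^2\nu/4}$ for some $I_0$. By Sauer's lemma, some $\mathcal F_J$ shatters a set $J'\subseteq J$ of size at least $c_\alpha\nu$, where $c_\alpha>0$ depends only on $\alpha$. On $J'$, every choice between the labels $y_j$ and $h_{I_0}(x_j)$ is then realized. These labels are distinct, because realizing the empty subset of $J'$ requires $J'\subseteq E(I,I_0)$ for some $I$. Thus $H$ contains a $|J'|$-cube, and the theorem follows.

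We may therefore assume that $2^{-\nu}|\mathcal F|\le e^{-\alpha^2\nu/4}$ for every balanced $I_0$. By Hoeffding's inequality, at most a fraction $2e^{-\alpha^2\nu/2}$ of all subsets $I$ satisfy $|\langle\sigma_I,\sigma_{I_0}\rangle|>\alpha\nu$. At least a fraction $1/(\nu+1)$ of all subsets are balanced. Greedy selection thus gives balanced sets $I_1,\dots,I_M$ with
$$M\ge\frac{e^{\alpha^2\nu/4}}{3(\nu+1)}\ge e^{\alpha^2\nu/8}$$
such that, for all $i\ne i'$,
$$|E(I_i,I_{i'})|\le\alpha\nu,\qquad|\langle\sigma_{I_i},\sigma_{I_{i'}}\rangle|\le\alpha\nu.\tag{6}$$
Write $h_i=h_{I_i}$ and $\sigma_i=\sigma_{I_i}$, and let $H'=\{h_1,\dots,h_M\}$.

**Step 2: the distributions.** Let $\epsilon=\frac\alpha{10}\sqrt{\nu/N}$ and fix a label $y_0'\ne y_0$.

- $P_i$ gives mass $\epsilon$ to $(x_0,y_0')$ and mass $(1-\epsilon+2\epsilon\sigma_{i,j})/\nu$ to $(x_j,y_j)$ for each $j\in[\nu]$.
- $Q_i$ gives mass $(1-\epsilon)/2$ to each of $(x_0,y_0)$ and $(x_0,y_0')$, and mass $2\epsilon/\nu$ to $(x_j,h_i(x_j))$ for each $j\in[\nu]\setminus I_i$.

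Since the sets are balanced, these are probability distributions, and
$$P_i(C_{h_{i'}})=\frac{1-\epsilon}2+\frac\epsilon\nu\langle\sigma_i,\sigma_{i'}\rangle,\qquad Q_i(C_{h_{i'}})=\frac{1-\epsilon}2+\frac{2\epsilon}\nu|E(I_i,I_{i'})|.$$
Both equal $(1+\epsilon)/2$ when $i'=i$. By (6), $\mathrm{Dis}_{H'}(Q_i,P_i)\le3\alpha\epsilon$.

**Step 3: the error.** For a predictor $f$, let $F_i=\{j\in[\nu]\setminus I_i:f(x_j)=h_i(x_j)\}$. Then $Q_i(C_f)\le(1-\epsilon)/2+2\epsilon|F_i|/\nu$. The excess error of $f$ under $Q_i$ is thus at least $\epsilon/2$ unless $|F_i|>\nu/4$.

By (6), the sets $F_i$ have pairwise intersections of size at most $\alpha\nu$. Five of them, each larger than $\nu/4$, would have a union larger than $5\nu/4-10\alpha\nu\ge\nu$. So at most four indices satisfy $|F_i|>\nu/4$.

Let $\bar P$ be defined as $P_i$ with $\sigma_i$ replaced by zero. The density of $P_i^N$ with respect to $\bar P^N$ has second moment
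$$\Big(1+\frac{4\epsilon^2}{1-\epsilon}\Big)^N\le e^{0.06\,\alpha^2\nu}\le\frac M{16},$$
since $\nu$ is large. By Lemma 3(a), a uniformly drawn $i$ is among the four exceptional indices with probability at most $1/2$. For some $i$, the expected excess error is therefore at least
$$\frac\epsilon4\ge3K\alpha\epsilon+\frac\epsilon8\ge K\,\mathrm{Dis}_{H'}(Q_i,P_i)+\frac\epsilon8.$$
Since $\nu\ge V/2$, this proves the theorem. ∎

## D Proofs of the Upper Bounds

Write $Q=\mathcal D_{T+1}$ and $L(f)=\mathcal L(Q,f)$. Fix $h^*\in H$ with $\mathcal E(h^*)\le B(d)$.

### D.1 Uniform Convergence and Compression

A class of sets of VC-dimension at most $V$ has Rademacher complexity at most $C\sqrt{V/N}$ on any $N$ points (see Vershynin, 2018, Section 8.3). Let $W$ be a fixed set of sample positions in segments with $\Delta_t\le\Delta$, and let $\widehat L_W$ be the empirical loss on $W$. Apply the reweighting bound with uniform weights on $W$, to the loss and to its complement. With probability at least $1-\delta$,
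$$\sup_{h\in H}|\widehat L_W(h)-L(h)|\le\Delta+C\sqrt{\frac{V+\log(1/\delta)}{|W|}}.\tag{7}$$
By Lemma 1(b), empirical risk minimization on $W(V)$ then has excess error at most $C\sqrt{1+\log(1/\delta)}\,B(V)$. This is trivial when $B(V)=1$. Integrating over $\delta$ gives $\mathbb E[\mathcal E]\le CB(V)$.

**Lemma 4.** *Let $1\le|U|\le n$. For every $h\in H$, some $g\in\mathcal G(U)$ is correct on all points of $U$ on which $h$ is correct.*

We say that such a $g$ *covers* $h$ on $U$.

*Proof.* Let $U'$ be the points of $U$ on which $h$ is correct, and assume that $U'$ is nonempty. For every distribution on $U'$, some sequence of $d$ points of $U'$ makes $A$ err with probability at most $1/4$. By the minimax theorem, there is a distribution over such sequences under which each point of $U'$ is misclassified with probability at most $1/4$.

Draw $r$ sequences independently. By Hoeffding's inequality, a given point is misclassified by at least half of the resulting predictors with probability at most $e^{-r/8}\le1/(2n)$. By the union bound, some choice of sequences has a correct strict majority at every point of $U'$. ∎

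### D.2 Proof of Theorem 3

If $\lambda>1/18$, then $B(V)\le324\sqrt\Lambda\,d/n$. Hence $\sqrt\Lambda\,B(V)\le18\Lambda\Psi$, and the theorem follows from Appendix D.1.

Assume from now on that $\lambda\le1/18$. Then $\eta\le\rho$, $d/n\le B(V)$, and $n\ge324d$. In particular, $B(d)\le\sqrt{d/n}<1$. The target sample, $W(d)$, and $W(V)$ are initial portions of the sorted sample, so each part $S^i$ contains at least a fifth of each of them.

**Step 1: concentration.** Each member of $\mathcal G(U_1\cup U_2)$ is specified by $rd$ indices of target points. This set and $\mathcal A$ therefore have at most $n^{rd}$ members each, and $\log(n^{2rd}/\delta)=O(d\Lambda)$. For $C_0$ large enough, each of the following four statements holds with probability at least $1-\delta/4$.

(i) *We have $h^*\in H_0$, and $L(a)\le L(h^*)+\rho$ for all $a\in H_0$.*

By (7) and Lemma 1(b), all empirical losses on $S^1\cap W(V)$ are within $\rho/5$ of the target losses. This is trivial if $B(V)=1$. Both claims follow, since $\mathcal E(h^*)\le B(d)\le\rho/5$.

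(ii) *Let $g\in\mathcal G(U_1)$, $g'\in\mathcal G(U_1\cup U_2)$, and $a\in\mathcal A$. The inequalities*
$$Q(E)\le2\widehat Q_i(E)+\eta,\qquad\widehat Q_i(E)\le2Q(E)+\eta$$
*hold with $i=1$ for $E=C_{h^*}\setminus C_g$, $C_g\setminus C_{h^*}$, and $C_g\setminus C_{g'}$. They hold with $i=2$ for $E=C_a\setminus C_{g'}$.*

Fix the indices that specify the predictors, and condition on the corresponding points, of which there are at most $2rd$. When $i=2$, condition also on $S^1$, which determines $\mathcal A$. The set $E$ is now fixed, and the remaining points of $U_i$ are i.i.d. with law $Q$.

By Chernoff's bounds, with probability at least $1-2e^{-x}$, a binomial variable and its mean are each at most twice the other plus $8x$. Restoring the conditioned points changes each of the counts $|U_i|\widehat Q_i(E)$ and $|U_i|Q(E)$ by at most $2rd$. A union bound with $x=O(d\Lambda)$ proves (ii).

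(iii) *For all $a\in\mathcal A$, we have $|\widetilde L(a)-L(a)|\le\zeta$, where $\zeta=C\sqrt\Lambda\,B(d)$.*

The set $\mathcal A$ is independent of $S^3$. Since $\mathcal A\subseteq H$, the bias of each estimate is at most $2B(d)$. Hoeffding's inequality, the union bound, and Lemma 1(b) give (iii).

(iv) *For all $(f,a)\in\mathcal G(U_1\cup U_2)\times\mathcal A$ and $E\in\{C_a\setminus C_f,\ C_f\setminus C_a\}$,*
$$|\widehat Q_3(E)-Q(E)|\le\frac\lambda2Q(E)+\frac\eta\lambda.$$

These sets are independent of $U_3$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, the deviation for one set is at most
$$\sqrt{\frac{2Q(E)x}{|U_3|}}+\frac x{|U_3|}\le\frac\lambda2Q(E)+\frac{2x}{\lambda|U_3|}.$$
A union bound with $x=O(d\Lambda)$ proves (iv).

Assume for the rest of the proof that (i) to (iv) hold.

**Step 2: a good pair exists.** We show that there are $(f,a)\in\mathcal G(U_1\cup U_2)\times\mathcal A$ and $\gamma\ge0$ with
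$$L(f)=L(h^*)+\eta-\gamma,\qquad Q(C_f\triangle C_a)\le9\gamma+8\rho.\tag{8}$$

By Lemma 4, some $g\in\mathcal G(U_1)$ covers $h^*$ on $U_1$. By (ii), $Q(C_{h^*}\setminus C_g)\le\eta$. Setting $\beta=Q(C_g\setminus C_{h^*})$, we get
$$L(g)\le L(h^*)+\eta-\beta.\tag{9}$$
Let $a=a(g)$. Since $h^*\in H_0$, the choice of $a$ and (ii) give
$$\widehat Q_1(C_g\setminus C_a)\le\widehat Q_1(C_g\setminus C_{h^*})\le2\beta+\eta.$$

By Lemma 4 again, some $g'\in\mathcal G(U_1\cup U_2)$ covers $a$ on $U_1\cup U_2$. Then $\widehat Q_2(C_a\setminus C_{g'})=0$ and $\widehat Q_1(C_g\setminus C_{g'})\le\widehat Q_1(C_g\setminus C_a)$. By (ii),
$$Q(C_a\setminus C_{g'})\le\eta,\qquad Q(C_g\setminus C_{g'})\le4\beta+3\eta.\tag{10}$$

Let $f$ be whichever of $g$ and $g'$ has the smaller target loss, and define $\gamma$ by the equality in (8). By (9), $\gamma\ge\beta\ge0$. We claim that
$$Q(C_a\setminus C_f)\le4\gamma+4\eta.$$
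If $f=g'$, this follows from (10). If $f=g$, then $L(g)\le L(g')$ implies $Q(C_{g'}\setminus C_g)\le Q(C_g\setminus C_{g'})$. By (10),
$$Q(C_a\setminus C_g)\le Q(C_a\setminus C_{g'})+Q(C_{g'}\setminus C_g)\le4\beta+4\eta,$$
which proves the claim. Finally, by (i),
$$Q(C_f\triangle C_a)=2Q(C_a\setminus C_f)+L(a)-L(f)\le8\gamma+8\eta+(\rho+\gamma-\eta)\le9\gamma+8\rho.$$

**Step 3: selection.** Since $\lambda\le1$, statement (iv) implies, for each of its sets $E$,
$$Q(E)-\frac{2\eta}\lambda\le(1+\lambda)\widehat Q_3(E)\le(1+2\lambda)Q(E)+\frac{2\eta}\lambda,$$
$$(1-2\lambda)Q(E)-\frac\eta\lambda\le(1-\lambda)\widehat Q_3(E)\le Q(E)+\frac\eta\lambda.$$
Together with (1) and (iii), these show that every pair satisfies
$$L(f)-\zeta-\frac{3\eta}\lambda\le\mathrm{score}(f,a)\le L(f)+2\lambda\,Q(C_f\triangle C_a)+\zeta+\frac{3\eta}\lambda.$$

Let $\hat f$ be the output. Comparing its score with that of the pair in (8) gives
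$$L(\hat f)\le L(h^*)+\eta-(1-18\lambda)\gamma+16\lambda\rho+2\zeta+\frac{6\eta}\lambda\le L(h^*)+2\zeta+23\sqrt{\eta\rho}.$$
Here $\sqrt{\eta\rho}=C_0\Lambda^{3/4}\sqrt{B(V)d/n}$. Since $d/n\le B(V)$, the quantity $\sqrt{B(V)d/n}$ is the minimum in the definition of $\Psi$. Hence $\mathcal E(\hat f)\le C\Lambda\Psi$. ∎

### D.3 Proof of Proposition 1

Assume $B(d)<1$, since otherwise there is nothing to prove. Let $N=|W(d)|$, define $\mathcal G$ with $r=\lceil8\log(2m)\rceil$, and return a minimizer of the empirical loss on $W(d)$ over $\mathcal G(W(d))$. By Lemma 4, with $m$ in place of $n$, its empirical loss is at most that of $h^*$.

Fix the $rd$ indices that specify a candidate and apply Hoeffding's inequality to the remaining points. The $\ell_1$-assumption bounds the bias of each of these points by $2B(d)$, whether or not the candidate belongs to $H$. By the union bound, with probability at least $1-1/m$, the empirical losses of $h^*$ and of all candidates differ from their target losses by at most
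$$2B(d)+\frac{rd}N+C\sqrt{\frac{rd\log(2m)}N}.$$
These differences are also at most $1$, so the term $rd/N$ can be absorbed into the last term. By Lemma 1(b), the resulting bound is $O(\log(2m)B(d))$. The failure event contributes at most $1/m\le B(d)$ to the expectation. ∎
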